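# A Short Proof of Variance Reduction in Smoothing Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Paige, Sun and Wang (2007), in corrected form. The theorem gives the bias and variance, at interior points, of a three-point combination of smoothing spline estimates of order $p$. We assume $2p$ continuous derivatives of the regression function, a continuous error variance, and a design that follows a continuous positive density at the scale of the bandwidth. One energy inequality and a compactness argument replace the Green's function theory of the original proof. The corrections are necessary: the printed bias formula is false for $p\ge2$, and two factors in the printed variance formula are wrong. The variance reduction itself holds for every $p$. For clustered data we also obtain the variance formula, provided that covariates in the same cluster are seldom close together.

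**Keywords:** Smoothing splines; variance reduction; equivalent kernel; energy inequality; clustered data.

## 1 Introduction

We reprove Theorem 1 of Paige, Sun and Wang (2007), hereafter PSW. That theorem carries the quadratic interpolation method of Cheng et al. (2007) from local linear estimators to smoothing splines. Its original proof passes from the spline weights to a Green's function, then to the Green's function of a uniform design, and then to a kernel. These approximations are imported from Nychka (1995) and Silverman (1984). Exponential envelope bounds, and the bias and variance formulae of the ordinary spline, are taken as hypotheses.

We work directly with the weight function of the combined estimator. The resulting proof has three features: (i) it uses no earlier asymptotic result on splines, its tools being the Riesz, Rolle and Arzelà–Ascoli theorems and the Fourier transform; (ii) it treats all orders $p$ at once, and proves the decay and the classical formulae that PSW assume; and (iii) it needs neither a derivative of the design density nor a Hölder condition on the regression function. The statement printed in PSW is not correct, and the remarks in section 4 show what must change and why. Our comments concern the technical report; we have not examined the 2009 journal version.

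The closest earlier work is Silverman (1984), from which we take the variational description of the weights and the local rescaling. Green's function analyses of general order appear in Abramovich and Grinshtein (1999), Eggermont and LaRiccia (2006) and Wang et al. (2013). Such methods yield error rates, which our argument does not give and the theorem does not assert. Our decay estimate uses the hole-filling device of Widman (1971). Matveev (1992) used the same device for interpolating splines, and Hangelbroek et al. (2010) combined it with a local inequality similar to our Step 1. Our contribution is to apply it to the discrete smoothing problem and to identify the limit by compactness.

Sections 2 and 3 define the estimator and the kernel. Section 4 states and proves the main theorem. The last two sections are supplements: section 5 treats the variance for clustered data, and section 6 shows that our design condition is necessary and that using more points restores the classical bias.

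## 2 Variance Reduction by Quadratic Interpolation

Let
$$Y_j=\theta(X_j)+\epsilon_j,\qquad X_j\in[0,1],\quad j=1,\dots,n,$$
where the errors are uncorrelated, with mean zero and variances $\sigma^2(X_j)$. All moments are conditional on the design. The spline $\hat\theta_\lambda$ of order $p\ge1$ minimizes
$$\frac1n\sum_{j=1}^n\{Y_j-u(X_j)\}^2+\lambda\int_0^1(u^{(p)})^2 \tag{1}$$
over the Sobolev space $W_2^p[0,1]$. Put $\gamma=\lambda^{1/2p}$, and fix $\delta>0$ and $r\in(-1,1)$. The variance reduced estimator is
$$\tilde\theta_\lambda(x)=\sum_{i=0}^2C_i\,\hat\theta_\lambda(\alpha_{x,i}),\qquad \alpha_{x,i}=x+(i-1-r)\delta\gamma, \tag{2}$$
with $C_0=r(r-1)/2$, $C_1=1-r^2$ and $C_2=r(r+1)/2$. The choice $r=0$ returns $\hat\theta_\lambda(x)$.

The moments $m_k=\sum_iC_i(i-1-r)^k$ satisfy $m_0=1$, $m_1=m_2=0$ and $m_3=r(1-r^2)$. For $\theta\in C^{2p}[0,1]$, Taylor's theorem therefore gives, uniformly in $x$,
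$$\sum_iC_i\theta(\alpha_{x,i})=\theta(x)+Q(x)+o(\lambda),\qquad Q(x)=\sum_{k=3}^{2p}\frac{m_k(\delta\gamma)^k}{k!}\theta^{(k)}(x). \tag{3}$$
Note that $Q=0$ when $p=1$.

## 3 The Equivalent Kernel Function

Let $K$ be the function with Fourier transform $1/(1+\xi^{2p})$. It is the unique tempered distribution for which $K+(-1)^pK^{(2p)}$ is the unit mass at zero. Write $R(t)=\int K(s)K(s+t)\,ds$. The constants used by Cheng et al. and PSW are $\nu_{02}=R(0)$ and
$$A(d)=\tfrac32R(0)-2R(d)+\tfrac12R(2d)=\tfrac14\int\{K(s-d)-2K(s)+K(s+d)\}^2ds .$$
The function $A$ is continuous. It is positive for $d>0$, because the expression in braces has a nonzero Fourier transform.

With $\rho=r^2(1-r^2)$ we have $\sum_i C_i^2=1-3\rho/2$, $2C_1(C_0+C_2)=2\rho$ and $2C_0C_2=-\rho/2$. Hence
$$K_d(s)=\sum_iC_iK\{s-(i-1-r)d\}\quad\text{satisfies}\quad\int K_d^2=\nu_{02}-r^2(1-r^2)A(d). \tag{4}$$

## 4 Bias and Variance for Univariate Regression Models

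Let $F_n$ be the empirical measure of the design. We assume the following.

**(A1)** $\theta\in C^{2p}[0,1]$, $\sigma^2$ is continuous on $[0,1]$, and $F$ is a distribution on $[0,1]$ whose density $f$ is continuous and positive on $(0,1)$.

**(A2)** $\lambda\to0$ as $n\to\infty$, and for each $\Delta>0$ we have $F_n(I)=F(I)+o(\gamma)$ uniformly over intervals $I\subset[\Delta,1-\Delta]$ of length at most $\gamma$.

Condition (A2) holds if the Kolmogorov distance $D_n$ between $F_n$ and $F$ is $o(\gamma)$. It also follows from the classical bias formula that PSW assume; see section 6. For a random design, the conclusions below hold almost surely if (A2) does. By passing to subsequences, the same is true of convergence in probability.

**Theorem 1** *Assume (A1) and (A2), and let $0<\Delta<1/2$. Then, uniformly for $x\in[\Delta,1-\Delta]$,*
$$E\{\tilde\theta_\lambda(x)\}-\theta(x)=\frac{(-1)^{p-1}\lambda}{f(x)}\theta^{(2p)}(x)+Q(x)+o(\lambda), \tag{5}$$
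$$\operatorname{Var}\{\tilde\theta_\lambda(x)\}=\frac{\sigma^2(x)f(x)^{1/(2p)-1}}{n\lambda^{1/2p}}\Big[\nu_{02}-r^2(1-r^2)A\{f(x)^{1/2p}\delta\}\Big]+o\{(n\lambda^{1/2p})^{-1}\}. \tag{6}$$

**Remark** Equation (11) of PSW is (5) without $Q$. It is thus correct for $p=1$, and in general exactly when $Q=o(\lambda)$. For a counterexample take $p\ge2$, $r\ne0$ and $\theta(t)=t^3$. The printed formula gives a bias of $o(\lambda)$, but the bias is $r(1-r^2)\delta^3\lambda^{3/2p}+o(\lambda)$. This already follows from (3) and the classical bias formula that PSW assume. Their proof replaces $O(\gamma^3)$ by $O(\lambda^{3/2})$, which is valid only for $p=1$.

**Remark** Equation (12) of PSW omits the factor $\lambda^{-1/2p}$, evidently by a misprint. It also divides the argument of $A$ by $\kappa=\int_0^1f^{1/2p}$. This is harmless for a uniform density, but otherwise $\kappa<1$ by Jensen's inequality. For $p=1$ we have $K(s)=e^{-|s|}/2$ and $A'(d)=d(e^{-d}-e^{-2d})/2>0$, so the printed constant is then incompatible with (6).

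Setting $r=0$ gives the classical formulae for $\hat\theta_\lambda$. Since $A>0$, every $r\neq0$ strictly reduces the variance constant, and the reduction is greatest at $r=\pm1/\sqrt2$, as PSW assert.

**Proof of Theorem 1.** Take any sequence $x=x_n$ in $[\Delta,1-\Delta]$. It suffices to show that every subsequence has a further subsequence along which (5) and (6) hold. We may therefore assume $x\to x_*$. Throughout, $n$ is large and $M$ denotes constants independent of $n$.

Rescale by $t=x+hs$, where $h=\{\lambda/f(x)\}^{1/2p}$. Then $[0,1]$ becomes an interval $J$, the design points become points $s_j$, and $\theta$ becomes $g(s)=\theta(x+hs)$. The points $\alpha_{x,i}$ become $y_i=(i-1-r)d$, where $d=\delta f(x)^{1/2p}$ tends to a limit $d_*$. Let $\mu$ place mass $1/\{nhf(x)\}$ at each $s_j$, and set
$$\langle u,v\rangle=\int uv\,d\mu+\int_Ju^{(p)}v^{(p)}\,ds,\qquad L(v)=\sum_iC_iv(y_i).$$

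Put $N=\lfloor\Delta/(2h)\rfloor$. Since $h\asymp\gamma$, condition (A2) gives $\mu(I)=\int_If(x+hs)/f(x)\,ds+o(1)$, uniformly over intervals $I\subset[-N,N]$ of length at most one. We need only two consequences:

(a) every interval of length $1/(2p)$ in $[-N,N]$ has $\mu$-mass at least a fixed $c>0$;

(b) $\mu(I)\to|I|$ for each bounded interval $I$. Hence $\int_Iu_n\,d\mu\to\int_Iu\,ds$ whenever $u_n\to u$ locally uniformly and $u$ is continuous.

By (a) there are at least $p$ distinct design points, so $\langle\cdot,\cdot\rangle$ gives an equivalent norm on $W_2^p(J)$. The Riesz theorem provides $w=w_n$ such that
$$\langle w,v\rangle=L(v)\qquad\text{for all }v\in W_2^p(J). \tag{7}$$
The normal equations of (1) say that $\hat u(s)=\hat\theta_\lambda(x+hs)$ satisfies $\langle\hat u,v\rangle=\sum_jY_jv(s_j)/\{nhf(x)\}$ for all $v$. Taking $v=w$ gives $\tilde\theta_\lambda(x)=\sum_jY_jw(s_j)/\{nhf(x)\}$. Consequently
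$$E\{\tilde\theta_\lambda(x)\}=\int wg\,d\mu=L(g)-\int_Jw^{(p)}g^{(p)},\qquad \operatorname{Var}\{\tilde\theta_\lambda(x)\}=\frac{\int\sigma^2(x+hs)\,w^2\,d\mu}{nhf(x)}. \tag{8}$$
We show that $w$ decays exponentially and converges to $K_{d_*}$.

*Step 1: a local bound.* For $B\subset J$ define the energy $\mathcal E(B)=\int_Bw^2d\mu+\int_B(w^{(p)})^2ds$. We claim that, on every open unit interval $I\subset[-N,N]$,
$$\sup_I|w^{(l)}|^2\le M\mathcal E(I),\qquad 0\le l<p. \tag{9}$$
Cut $I$ into $2p$ equal parts. By (a), each part contains a point where $w^2\le\mathcal E(I)/c$. Choose such a point in every second part, and let $P$ be the polynomial of degree less than $p$ that interpolates $w$ at these $p$ points. The points are at least $1/(2p)$ apart, so Lagrange's formula bounds $P$ and its derivatives on $I$ by $M\mathcal E(I)^{1/2}$. By Rolle's theorem, $(w-P)^{(l)}$ has a zero in $I$ for each $l<p$. Integrating successively from these zeros gives $\sup_I|(w-P)^{(l)}|\le\int_I|w^{(p)}|\le\mathcal E(I)^{1/2}$. This proves (9).

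*Step 2: decay.* Let $T_k=\mathcal E(\{s\in J:|s|\ge k\})$. By (7) and (9), $T_0=L(w)\le MT_0^{1/2}$, so $T_0$ is bounded.

Fix an integer $k_0$ that exceeds $\max_i|y_i|$ for all $n$. Fix also a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For an integer $k$ with $k_0\le k<N$, put $\chi(s)=\chi_0(|s|-k)$. Then $L(\chi w)=0$, so
$$0=\langle w,\chi w\rangle\ \ge\ T_{k+1}+\int_{k<|s|<k+1}w^{(p)}(\chi w)^{(p)}\ \ge\ T_{k+1}-M(T_k-T_{k+1}).$$
The last inequality uses Leibniz's rule, the Cauchy–Schwarz inequality and (9), and its constant does not depend on $k$. Thus $T_{k+1}\le\{M/(M+1)\}T_k$. Iterating, and applying (9) again, we find a fixed $a>0$ with
$$T_k\le Me^{-2ak}\quad(0\le k\le N),\qquad |w^{(l)}(s)|\le Me^{-a|s|}\quad(|s|\le N,\ l<p). \tag{10}$$

*Step 3: the limit.* By (10), on each bounded interval $w$ is uniformly bounded and $w'$ is bounded in $L_2$. The Arzelà–Ascoli theorem gives a subsequence along which $w\to w_*$ locally uniformly, and $|w_*(s)|\le Me^{-a|s|}$. For $\phi\in C_c^\infty(\mathbb R)$, equation (7) reads
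$$\int w\phi\,d\mu+(-1)^p\int w\phi^{(2p)}\,ds=L(\phi).$$
By (b) we may pass to the limit. Hence $w_*+(-1)^pw_*^{(2p)}$ consists of masses $C_i$ at the points $(i-1-r)d_*$. Taking Fourier transforms gives $w_*=K_{d_*}$ and $\int w_*=\sum_iC_i=1$.

*Step 4: variance and bias.* Split the variance integral in (8) at $|s|=k$. By (b), the inner part tends to $\sigma^2(x_*)\int_{-k}^kw_*^2$. By (10), the outer part is at most $Me^{-2ak}$. Since $k$ is arbitrary, the integral tends to $\sigma^2(x_*)\int K_{d_*}^2$. Now (4) and the continuity of $f$, $\sigma^2$ and $A$ give (6).

For the bias, note that $\int_J(g^{(p)})^2=O(h^{2p-1})$. By the Cauchy–Schwarz inequality and (10), the region $|s|>N$ therefore contributes $O(e^{-aN})$ to $\int_Jw^{(p)}g^{(p)}$. On $[-N,N]$ integrate by parts $p$ times. The boundary terms are values of $w^{(l)}g^{(2p-1-l)}$ at $\pm N$, with $l<p$, and are also $O(e^{-aN})$. Hence
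$$\int_Jw^{(p)}g^{(p)}=(-1)^ph^{2p}\int_{-N}^Nw(s)\,\theta^{(2p)}(x+hs)\,ds+O(e^{-aN}).$$
By (10) and dominated convergence, the last integral tends to $\theta^{(2p)}(x_*)\int w_*=\theta^{(2p)}(x_*)$. Moreover $h^{2p}=\lambda/f(x)$ and $e^{-aN}=o(\lambda)$. Substituting in (8), and using (3) for $L(g)$, gives (5). $\square$

## 5 Variance for Clustered/Longitudinal Models

Theorem 2 of PSW is an analogue for clustered data. We prove its variance formula, again without $\kappa$. We do not treat its bias formula, which PSW derive from Lin et al. (2004).

Let $Y_{ij}=\theta(X_{ij})+\epsilon_{ij}$ for $n$ clusters of fixed size $m$. The error vectors are uncorrelated, with mean zero and covariance $\Sigma$. For a positive definite working covariance $W$, replace the squares in (1) by $\{Y_i-u(X_i)\}^TW^{-1}\{Y_i-u(X_i)\}$, and define $\tilde\theta_\lambda$ by (2). We assume the following.

**(B)** $\lambda\to0$, and $f_1,\dots,f_m$ are continuous positive densities on $[0,1]$. Uniformly over intervals $I,I'\subset[0,1]$ of length at most $\gamma$, the proportion of clusters with $X_{ij}\in I$ is $\int_If_j+o(\gamma)$, and for $j\ne k$ the proportion with $X_{ij}\in I$ and $X_{ik}\in I'$ is $o(\gamma)$.

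Write $W^{-1}=(\omega_{jk})$, $W^{-1}\Sigma W^{-1}=(c_{jk})$, $\eta=\sum_j\omega_{jj}f_j$ and $\tau=\sum_jc_{jj}f_j$.

**Theorem 2** *Assume (B), and let $0<\Delta<1/2$. Then, uniformly for $x\in[\Delta,1-\Delta]$,*
$$\operatorname{Var}\{\tilde\theta_\lambda(x)\}=\frac1n\Big\{\frac{\lambda}{\eta(x)}\Big\}^{-1/2p}\frac{\tau(x)}{\eta(x)^2}\Big[\nu_{02}-r^2(1-r^2)A\{\eta(x)^{1/2p}\delta\}\Big]+o\{(n\lambda^{1/2p})^{-1}\}.$$

**Proof of Theorem 2.** Take $x\to x_*$ and rescale as before, with $\eta$ in place of $f$. Set
$$[u,v]_{jk}=\frac1{nh\eta(x)}\sum_{i=1}^nu(s_{ij})v(s_{ik}),\qquad\langle u,v\rangle=\sum_{j,k}\omega_{jk}[u,v]_{jk}+\int_Ju^{(p)}v^{(p)}.$$
Define $w$ by (7). The normal equations show that the variance is $S(w)^2/\{nh\eta(x)\}$, where $S(v)^2=\sum_{j,k}c_{jk}[v,v]_{jk}$. Here $S$ is a seminorm, and $S(v)^2\le M\langle v,v\rangle$.

Define $\mu$ by $\int uv\,d\mu=\sum_j\omega_{jj}[u,v]_{jj}$. Then (b) holds, and (a) and (9) hold throughout $J$. Since $W$ is positive definite, $\mathcal E(J)\le M\langle w,w\rangle=ML(w)$, so $\mathcal E(J)$ is bounded as in Step 2. Cover $J$ by unit intervals with bounded overlap. By (9), $\sum_I\sup_Iw^2\le M$. Thus $w$ is bounded uniformly and in $L_2$, and $|w|$ exceeds $\varepsilon$ on at most $M/\varepsilon^2$ of these intervals.

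Let $\phi\in C_c^\infty(\mathbb R)$ and $j\ne k$. The clusters with $|w(s_{ij})|\le\varepsilon$ contribute $O(\varepsilon)$ to $[w,\phi]_{jk}$, and by (B) the others contribute $o(1)$. So $[w,\phi]_{jk}\to0$, and likewise $[\phi,\phi]_{jk}\to0$. The argument of Step 3 now applies, with $w_*\in L_2$ by Fatou's lemma. It gives $w\to w_*=K_{d_*}$ locally uniformly along a subsequence.

Give $W_2^p(\mathbb R)$ the norm $\|v\|^2=\int\{v^2+(v^{(p)})^2\}$. The Fourier transform of $w_*$ shows that it lies in this space and represents the limit of the functionals $L$. Therefore
$$\langle w-\phi,w-\phi\rangle=L(w)-2L(\phi)+\langle\phi,\phi\rangle\to\|w_*-\phi\|^2 .$$
It follows that $\limsup|S(w)-S(\phi)|\le M\|w_*-\phi\|$, while $S(\phi)^2\to\{\tau(x_*)/\eta(x_*)\}\int\phi^2$. Letting $\phi$ approach $w_*$ in norm gives $S(w)^2\to\{\tau(x_*)/\eta(x_*)\}\int w_*^2$, and (4) completes the proof. $\square$

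## 6 The Design Condition and the Bias Term

We first check that (A2) is necessary. Let $f$ be as in (A1) and let $\lambda\to0$. Suppose that the classical bias formula, which is (5) with $r=0$, holds uniformly in the interior for smooth $\theta$. Apply it to a polynomial with $(-1)^{p-1}\theta^{(2p)}=1$. Then $b=(E\hat\theta_\lambda-\theta)/\lambda$ tends to $1/f$ locally uniformly on $(0,1)$.

Take expectations in the normal equations of (1), and test them against $v(t)=\phi\{(t-x)/\gamma\}$, where $0\le\phi\in C_c^\infty(\mathbb R)$. Integration by parts gives
$$\int bv\,dF_n=\gamma\int\phi-(-1)^p\gamma\int b(x+\gamma s)\phi^{(2p)}(s)\,ds=\gamma\int\phi+o(\gamma),$$
since $\int\phi^{(2p)}=0$. Hence $\int v\,dF_n=\gamma f(x)\int\phi+o(\gamma)$, uniformly for interior $x$. Bracketing the indicators of $[0,\ell]$ between such functions $\phi$, for $\ell$ in an arbitrarily fine finite grid of $[0,1]$, yields (A2).

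Finally, under (A1) and (A2), a smaller variance constant with an unchanged leading bias can be attained for every $p$ by using more points. Cheng et al. (2007, section 6) anticipated this need for higher order kernels. One choice is the filter of Shapiro (1970):
$$\sum_{|k|\le p+1}\beta_k\,\hat\theta_\lambda(x+k\delta\gamma),\qquad\text{where}\quad\sum_k\beta_ke^{\mathrm ik\xi}=1-\sin^{2p+2}(\xi/2).$$
The proof of Theorem 1 applies with these nodes and coefficients; only (3) and (4) change. The $\beta_k$ sum to one and their moments of orders $1,\dots,2p$ vanish, so (5) holds with $Q=0$. The limit $w_*$ has Fourier transform $\{1-\sin^{2p+2}(d_*\xi/2)\}/(1+\xi^{2p})$. By Plancherel's theorem, the variance constant $\int w_*^2$ is strictly less than $\nu_{02}$.
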